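# Degree Bounded Matroids and Submodular Flows: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the approximation theorems of Király, Lau and Singh for two problems with integer degree bounds. In the first, a matroid is given by an independence oracle, and the bounds are placed on the hyperedges of a hypergraph of maximum degree $\Delta\ge1$. For a feasible instance, one can find in polynomial time a basis of at most optimal cost that violates the bounds by at most $2\Delta-1$, or by at most $\Delta-1$ if the bounds are one-sided. We derive this from symmetric basis exchange and averaging, without uncrossing, token counting or matroid minors. The argument for one-sided bounds also lowers $2\Delta-1$ to $2\Delta-2$. The second problem asks for a 0-1 submodular flow with bounded node degrees. For a feasible instance whose flow inequalities can be separated in polynomial time, one can find a flow of at most optimal cost that violates the bounds by at most one. We show that this needs no iterative relaxation: it is enough to round in-degrees and out-degrees separately, in a single step.

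## 1. Introduction

Degree bounds make many tractable optimization problems NP-hard, but the optimal cost can often be attained if the bounds may be missed slightly. For spanning trees, Goemans [11] achieved an additive error of 2, and Singh and Lau [17] reduced it to 1 by iterative relaxation (see [15] for an account of the method). Király, Lau and Singh [14] extended this approach to matroid bases and submodular flows. The purpose of this note is to prove their three approximation theorems more simply.

Throughout, costs are rational and degree bounds are integers; other bounds can be rounded inwards. Instances are assumed to be feasible, and OPT denotes the least cost of a solution that meets all the bounds. We write $x(A)=\sum_{a\in A}x_a$, and $\chi_A$ for the characteristic vector of $A$.

The only outside results we need concern running time, and they are also needed in [14].

- If a polytope is defined by inequalities of polynomial encoding length that can be separated in polynomial time, then a vertex minimizing a linear function can be found in polynomial time [13].
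- The base polytope of a matroid given by an independence oracle is such a polytope [8].

### 1.1. Minimum Bounded Degree Matroid Basis

An instance consists of a matroid $M$ on $V$ with an independence oracle, costs $c\in\mathbb Q^V$, a hypergraph $(V,E)$, and bounds $f(e)\le g(e)$ for $e\in E$. We seek a cheapest basis $B$ with $f(e)\le|B\cap e|\le g(e)$ for all $e$. A missing lower or upper bound is read as $0$ or $|e|$. Let $\Delta\ge1$ be the largest number of hyperedges that contain one element.

**Theorem 1** ([14]). *For a feasible instance, one can find in polynomial time a basis $B$ with $c(B)\le\mathrm{OPT}$ and*
$$f(e)-2\Delta+1\le|B\cap e|\le g(e)+2\Delta-1\qquad\text{for all }e\in E.$$

**Theorem 2.** *For a feasible instance, one can find in polynomial time a basis $B$ with $c(B)\le\mathrm{OPT}$ that satisfies any one prescribed condition among the following:*

*(a) $|B\cap e|\le g(e)+\Delta-1$ for all $e\in E$;*

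*(b) $|B\cap e|\ge f(e)-\Delta+1$ for all $e\in E$;*

*(c) $f(e)-2\Delta+2\le|B\cap e|\le g(e)+2\Delta-2$ for all $e\in E$.*

Parts (a) and (b) give Theorem 2 of [14], which builds on work of Bansal, Khandekar and Nagarajan [2]. Part (c) is not stated in [14], although it can be extracted from the counting argument there.

The proof in [14] uncrosses the tight rank inequalities into a chain, distributes tokens among the chain and the hyperedges, and finds a spare token by a linear dependence argument. Later work extends the result to generalized polymatroids [4], to rounding with concentration [1], and to weighted constraints [5]. The recent proof in [5] still counts independent tight rank constraints.

We keep the outer scheme of freezing integral variables and discarding constraints, which goes back to Beck and Fiala [3]. However, our analysis never looks at a rank inequality. Every fractional element can be exchanged with another one in both directions, and it follows that a vertex of the relaxation with $k$ hyperedges has at most $2k$ fractional elements. Theorem 1 then follows by averaging.

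This bound on fractional elements (Claim 3.2) is essentially due to Grandoni and Zenklusen [12, Theorem 4], who prove it by uncrossing and induction on minors. We give a direct proof in a few lines. Exchanging elements between the bases of a convex combination is the idea behind the swap rounding of Chekuri, Vondrák and Zenklusen [7]. Eisenbrand, Rohwedder and Węgrzycki [10, Lemma 5] use exchange directions to prove a related proximity bound.

### 1.2. Minimum Bounded Degree Submodular Flow

Let $D=(V,E)$ be a digraph with arc costs $c$. The arcs entering and leaving $X\subseteq V$ form the sets $\delta^{in}(X)$ and $\delta^{out}(X)$, and $\delta(X)$ is their union. Loops occur in none of these sets and can be decided by the sign of their cost, so we assume there are none.

Sets $X,Y\subseteq V$ *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $V\setminus(X\cup Y)$ are all nonempty. We are given $b:2^V\to\mathbb Z\cup\{+\infty\}$ such that $b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)$ whenever $X$ and $Y$ cross. Let $S$ be the polytope of vectors $x\in[0,1]^E$ with
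$$x(\delta^{in}(X))-x(\delta^{out}(X))\le b(X)\qquad\text{for all }X\subseteq V.\tag{1}$$
Its integral points are the *0-1 submodular flows*. We seek a cheapest one with $f(v)\le x(\delta(v))\le g(v)$ for all $v\in V$, where a missing bound is read as $0$ or $|\delta(v)|$. We assume that (1) can be separated in polynomial time, as is required for the use of the ellipsoid method in [14].

**Theorem 3** ([14]). *For a feasible instance in which (1) can be separated in polynomial time, one can find in polynomial time a 0-1 submodular flow $z$ with $c\cdot z\le\mathrm{OPT}$ and*
$$f(v)-1\le z(\delta(v))\le g(v)+1\qquad\text{for all }v\in V.$$

The proof in [14] is iterative. It has four rules for removing degree bounds, two of which split a node and modify $b$, and it ends with a token count on a cross-free family. We solve just two linear programs and never modify $b$.

The reason this works is that separate integer bounds on in-degrees and out-degrees preserve integrality. Each of these two degrees can therefore be rounded with error less than one, and their sum with error less than two. The integrality statement is classical in nature: it is a form of the theorem of Edmonds and Giles [9], and separate constraints on entering and leaving arcs are familiar from polymatroidal flows [16]. We prove it from first principles. We are not aware of an earlier derivation of Theorem 3 along these lines.

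Section 2 recalls some applications. Theorems 1 and 2 are proved in Section 3, and Theorem 3 in Section 4.

## 2. Applications

The reductions in [14, Section 2] apply unchanged. In each case the cost of the solution is at most OPT.

**Trees and binary matroids.** Suppose that upper bounds are placed on edge sets of a graph, and each edge lies in at most $d$ of them. Theorem 2(a) gives a spanning tree that exceeds the bounds by at most $d-1$, as in [2]. It gives the same guarantee for column bases of a binary matrix with at most $d$ ones per column, when the number of ones in each row is bounded. For unions of $k$ edge-disjoint spanning trees with node degree bounds we have $\Delta=2$. The error is then at most 1 for upper bounds, and at most 2 for two-sided bounds by Theorem 2(c).

**Cut covers and orientations.** Arc sets that meet every directed cut are 0-1 submodular flows, and so are arc sets whose reversal makes a digraph strongly $k$-arc-connected. In both cases (1) can be separated by minimum cut computations. Theorem 3 therefore meets two-sided degree bounds on such arc sets with error at most 1.

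## 3. Minimum Bounded Degree Matroid Basis

We use the symmetric exchange property of Brualdi [6], and include its proof for completeness.

**Claim 3.1.** *If $B,B'$ are bases and $v\in B\setminus B'$, then there is $u\in B'\setminus B$ such that $B-v+u$ and $B'-u+v$ are bases.*

**Proof.** Let $C$ be the circuit in $B'+v$. Since $C-v$ spans $v$ and $B-v$ does not, some $u\in C-v$ is not spanned by $B-v$. This $u$ has the required properties. ∎

Let $P$ be the convex hull of the characteristic vectors of the bases. For $x\in P$, define
$$F=\{v\in V:0<x_v<1\},\qquad L=\{d\in\mathbb R^V: x\pm\varepsilon d\in P\text{ for some }\varepsilon>0\}.$$
By convexity $L$ is a linear space. Every $d\in L$ vanishes outside $F$ and has $d(V)=0$. We say that a family $K$ of hyperedges *determines* $x$ if no nonzero $d\in L$ has $d(e)=0$ for all $e\in K$.

**Claim 3.2.** *If $K$ determines $x$, then $x(F)\le|K|$ and $|F|-x(F)\le|K|$. In particular, $|F|\le2|K|$.*

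**Proof.** Write $x$ as a convex combination of bases with positive weights, and fix one of these bases, $B$. Since $\chi_B$ and $x$ agree outside $F$ and have the same sum, $|F\cap B|=x(F)$.

Each $v\in F$ lies in $B\triangle B'$ for some other basis $B'$ of the combination. Claim 3.1 gives an element $u$ such that swapping $u$ and $v$ turns each of $B,B'$ into a basis, and exactly one of $u,v$ lies in $B$. Transferring a small weight from $B$ to its swapped version moves $x$ parallel to $d^v=\chi_v-\chi_u$. Doing the same for $B'$ moves $x$ in the opposite direction. Hence $d^v\in L$.

The vectors $d^v$ with $v\in F\cap B$ restrict to distinct unit vectors on $B$, so they are linearly independent. If there were more than $|K|$ of them, a nonzero combination $d$ would satisfy the $|K|$ equations $d(e)=0$, $e\in K$. Thus $|F\cap B|\le|K|$. Restricting to $V\setminus B$ instead gives $|F\setminus B|\le|K|$. ∎

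**Proof of Theorem 1.** The algorithm is shown in Figure 1. A frozen variable keeps its value in all later linear programs.

> 1. Set $K\leftarrow E$. No variable is frozen.
> 2. Find a vertex $x$ minimizing $c\cdot x$ subject to $x\in P$, the frozen values, and $f(e)\le x(e)\le g(e)$ for $e\in K$. Freeze every variable whose value is 0 or 1.
> 3. If $x$ is integral, return the basis $B$ with $\chi_B=x$. Otherwise remove from $K$ a hyperedge $e$ with $|e\cap F|$ smallest, and go to Step 2.

**Figure 1.** Rounding a matroid basis.

In each round $K$ determines $x$. Otherwise there is a nonzero $d\in L$ such that both points $x\pm\varepsilon d$ are feasible for small $\varepsilon$, and $x$ is not a vertex. So $|F|\le2|K|$ by Claim 3.2. In particular, $x$ is integral once $K$ is empty, and the algorithm stops after at most $|E|+1$ linear programs. Each solution is feasible for the next program, so $c(B)\le\mathrm{OPT}$.

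Hyperedges that are never removed satisfy their bounds. Consider the round in which $e$ is removed. Since
$$\sum_{e'\in K}|e'\cap F|\le\Delta|F|\le2\Delta|K|,$$
we have $|e\cap F|\le2\Delta$. From this round on, only variables in $F$ change, and each ends at distance less than 1 from its present value. Hence $|B\cap e|$ differs from $x(e)\in[f(e),g(e)]$ by less than $2\Delta$. As $|B\cap e|$, $f(e)$ and $g(e)$ are integers, the violation is at most $2\Delta-1$. ∎

For Theorem 2 we change only the choice of the hyperedge to be removed. The strict inequalities below come from the linear dependence observation used in [2, 14].

**Proof of Theorem 2.** In a given round, let
$$\mathrm{down}(e)=x(e\cap F),\qquad \mathrm{up}(e)=|e\cap F|-x(e\cap F).$$
The final basis satisfies $x(e)-\mathrm{down}(e)\le|B\cap e|\le x(e)+\mathrm{up}(e)$. In Step 3, remove a hyperedge that minimizes $\mathrm{up}(e)$ for (a), $\mathrm{down}(e)$ for (b), and the larger of the two for (c). It suffices to show that, for non-integral $x$, these minima are at most $\Delta-1$, $\Delta-1$ and $2\Delta-2$ respectively.

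Since $x$ is a vertex, it is already determined by the hyperedges $e\in K$ with $x(e)\in\{f(e),g(e)\}$. Choose an inclusionwise minimal family $K_0$ of such hyperedges that determines $x$. It is nonempty by Claim 3.2. Minimality has two consequences.

- Every $e\in K_0$ meets $F$. As $x(e)$ is an integer, $\mathrm{down}(e)$ and $\mathrm{up}(e)$ are positive integers.
- Some element of $F$ lies in fewer than $\Delta$ members of $K_0$. Otherwise $\sum_{e\in K_0}d(e)=\Delta\,d(V)=0$ for all $d\in L$, so any one equation $d(e)=0$ would follow from the others.

The second fact and Claim 3.2 give
$$\sum_{e\in K_0}\mathrm{up}(e)<\Delta\,(|F|-x(F))\le\Delta|K_0|,\qquad \sum_{e\in K_0}\mathrm{down}(e)<\Delta\,x(F)\le\Delta|K_0|.$$
By integrality, these prove (a) and (b). Adding them yields an $e\in K_0$ with $\mathrm{up}(e)+\mathrm{down}(e)\le2\Delta-1$. Both terms are at least 1, so each is at most $2\Delta-2$, which proves (c). ∎

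## 4. Minimum Bounded Degree Submodular Flow

**Proof of Theorem 3.** Let $x^*$ minimize $c\cdot x$ subject to $x\in S$ and $f(v)\le x(\delta(v))\le g(v)$ for all $v$. Let $Q$ consist of those $x\in S$ that satisfy, for every $v\in V$,
$$\begin{aligned}
\lfloor x^*(\delta^{in}(v))\rfloor&\le x(\delta^{in}(v))\le\lceil x^*(\delta^{in}(v))\rceil,\\
\lfloor x^*(\delta^{out}(v))\rfloor&\le x(\delta^{out}(v))\le\lceil x^*(\delta^{out}(v))\rceil.
\end{aligned}\tag{2}$$
The algorithm returns a vertex $z$ of $Q$ of minimum cost.

Since $x^*\in Q$, we have $c\cdot z\le c\cdot x^*\le\mathrm{OPT}$. By (2), $z(\delta(v))$ differs from $x^*(\delta(v))$ by less than 2. If $z$ is integral, it therefore violates each degree bound by at most 1. It remains to prove that $Q$ has integral vertices, which we do in two claims.

Fix $x\in Q$ and let $y_v=x(\delta^{in}(v))-x(\delta^{out}(v))$. Then $y(X)$ is the left side of (1), and $y(V)=0$. Call $X$ *tight* if $y(X)=b(X)$. Partition $V$ into *classes*, putting two nodes in the same class when no tight set contains exactly one of them. Every tight set is a union of classes.

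**Claim 4.1.** *For every class $C$, the number $y(C)$ is an integer.*

**Proof.** If tight sets $X,Y$ cross, then
$$y(X)+y(Y)=b(X)+b(Y)\ge b(X\cap Y)+b(X\cup Y)\ge y(X\cap Y)+y(X\cup Y)=y(X)+y(Y),$$
so $X\cap Y$ is tight.

Now let $Z=X_1\cap\dots\cap X_k$ be a nonempty intersection of tight sets, written with $k\ge0$ as small as possible. Any two of the $X_i$ intersect, and by minimality they are neither nested nor crossing. Their complements are therefore pairwise disjoint, and
$$y(Z)=-\sum_i y(V\setminus X_i)=\sum_i y(X_i)\in\mathbb Z.$$

Finally, $\chi_C$ is a product of factors $\chi_X$ or $1-\chi_X$, one for each tight set $X$. Expanding the product writes $\chi_C$ as an integer combination of characteristic vectors of intersections of tight sets. ∎

**Claim 4.2.** *If $x$ is a vertex of $Q$, then $x$ is integral.*

**Proof.** Form an auxiliary digraph with one node for each class and two nodes $v^{in},v^{out}$ for each $v\in V$. Its arcs carry the following values:

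- for each $uv\in E$, an arc from $u^{out}$ to $v^{in}$ with value $x_{uv}$;
- for each class $C$ and each $v\in C$, an arc from $v^{in}$ to $C$ with value $x(\delta^{in}(v))$, and an arc from $C$ to $v^{out}$ with value $x(\delta^{out}(v))$.

The net inflow is 0 at $v^{in}$ and $v^{out}$, and it is the integer $y(C)$ at $C$. Hence no node is incident with exactly one arc of non-integer value.

Suppose that $x$ is not integral. Then the arcs of non-integer value contain a cycle, in the undirected sense. The cycle uses an arc of the first kind, because those of the second kind form disjoint stars. Add $\varepsilon$ on its forward arcs and subtract $\varepsilon$ on its backward arcs. On the arcs of the first kind this defines a vector $x+\varepsilon d$ with $d\ne0$.

No net inflow has changed. At the nodes $v^{in},v^{out}$, this means that the arcs of the second kind carry the in-degrees and out-degrees of $x+\varepsilon d$. At the classes, it then means that every $y(C)$ is unchanged, so tight sets remain tight.

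The remaining inequalities of $Q$ that are tight at $x$ are among (2) and the bounds $0\le x_{uv}\le1$. Each of them concerns an auxiliary arc of integer value, and these values have not changed. Thus $x+\varepsilon d\in Q$ for all small $\varepsilon$ of either sign, and $x$ is not a vertex. ∎

This completes the proof of Theorem 3. ∎

## 5. Concluding Remarks

Apart from solving linear programs, the proof of Theorem 1 uses only two facts about matroids: all bases have the same size, and they admit symmetric exchanges. We have not addressed whether the error $\Delta-1$ can be achieved for lower and upper bounds simultaneously in general matroids. Remark 1 of [14] shows an obstacle to obtaining this by discarding constraints.

The proof of Theorem 3 gives slightly more than the theorem states. Any point of $S$ can be rounded to a 0-1 submodular flow of no greater cost in which every in-degree and every out-degree is the floor or the ceiling of its fractional value.

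## References

[1] N. Bansal: On a generalization of iterated and randomized rounding, *Proc. STOC* 2019; arXiv:1811.01597.

[2] N. Bansal, R. Khandekar and V. Nagarajan: Additive guarantees for degree bounded directed network design, *SIAM J. Comput.* **39** (2009), 1413–1431.

[3] J. Beck and T. Fiala: "Integer-making" theorems, *Discrete Appl. Math.* **3** (1981), 1–8.

[4] K. Bérczi, A. Berger, M. Mnich and R. Vincze: Degree-bounded generalized polymatroids and approximating the metric many-visits TSP, arXiv:1911.09890, 2019.

[5] K. Bérczi, S. Liu, V. Reis and J. Tarnawski: Weighted equitability and matroid-constrained discrepancy, arXiv:2608.13983, 2026.

[6] R. A. Brualdi: Comments on bases in dependence structures, *Bull. Austral. Math. Soc.* **1** (1969), 161–167.

[7] C. Chekuri, J. Vondrák and R. Zenklusen: Dependent randomized rounding via exchange properties of combinatorial structures, *Proc. FOCS* 2010.

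[8] W. H. Cunningham: Testing membership in matroid polyhedra, *J. Combin. Theory Ser. B* **36** (1984), 161–188.

[9] J. Edmonds and R. Giles: A min-max relation for submodular functions on graphs, *Ann. Discrete Math.* **1** (1977), 185–204.

[10] F. Eisenbrand, L. Rohwedder and K. Węgrzycki: Sensitivity, proximity and FPT algorithms for exact matroid problems, arXiv:2404.03747, 2024.

[11] M. X. Goemans: Minimum bounded-degree spanning trees, *Proc. FOCS* 2006, 273–282.

[12] F. Grandoni and R. Zenklusen: Optimization with more than one budget, arXiv:1002.2147, 2010.

[13] M. Grötschel, L. Lovász and A. Schrijver: *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[14] T. Király, L. C. Lau and M. Singh: Degree bounded matroids and submodular flows, *Combinatorica* **32** (2012), 703–720.

[15] L. C. Lau, R. Ravi and M. Singh: *Iterative Methods in Combinatorial Optimization*, Cambridge University Press, 2011.

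[16] E. L. Lawler and C. U. Martel: Computing maximal "polymatroidal" network flows, *Math. Oper. Res.* **7** (1982), 334–347.

[17] M. Singh and L. C. Lau: Approximating minimum bounded degree spanning trees to within one of optimal, *Proc. STOC* 2007, 661–670.
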